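# Recovering covariate effects in a rare hidden subpopulation: threshold and minimax exponents under censoring and high-dimensional Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of accelerated failure time models are used to find subpopulations with covariate effects of their own. We ask how small such a subpopulation can be and how accurately its effects can then be estimated. A fraction $\varepsilon$ of $n$ subjects follows a regression with an unknown increasing link, an $s$-sparse unit coefficient vector $\beta\in\mathbb R^d$, and log-concave errors of standard deviation at most $\sigma$. The other subjects follow an unspecified smooth regression. We assume standard Gaussian covariates, independent censoring, and overlap of the two outcome distributions during follow-up. We also assume that $\varepsilon$ and $\sigma$ are polynomially small, that $d\ge n$ and $s\ge2$, and that $D=s\log d$ is smaller than $\min(\sqrt n,1/\sigma)$ by a power of $n$.

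The critical value of $k=n\varepsilon$ is then of order $\sqrt{n/(\log n\log\log n)}$, whatever $s$ and $d$ are. Below this order the subpopulation cannot be detected. Above it, the minimax error for $\beta$ is, up to a factor $n^{o(1)}$,
$$
\frac{\sqrt{nD\sigma^3}}{k}+\sigma\sqrt{\frac Dk}+\frac{\sqrt{D\sigma}}{k}+\frac D{k^2}.
$$
When $\sigma\le\varepsilon$, revealing who belongs to the subpopulation would not improve this exponent. The estimator uses $\varepsilon$ and $\sigma$ as tuning parameters and requires an exhaustive search.

*Key words and phrases.* Finite mixture, minimax rate, right censoring, transformation model, variable selection.

## 1. Introduction

A genomic feature may govern the prognosis of some patients and be irrelevant for the rest. Shokoohi, Khalili, Asgharian and Lin (2019) met this situation when relating DNA methylation to disease free time in ovarian cancer. They fitted a penalized mixture of accelerated failure time (AFT) models and found two components with disjoint sets of active genes. Suspecting further heterogeneity inside one component, they then turned to a rank method that searches for a subset of patients in whom two variables are monotonically related.

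The second step raises a question that the theory for the first does not answer. Suppose that a small group of patients follows a monotone regression of its own, involving a few of very many covariates. How small can the group be before its covariate effects are lost, and how well can they be estimated when they are not?

The oracle property of Shokoohi et al. (2019), like that of Khalili and Chen (2007), concerns a fixed parametric mixture. Städler, Bühlmann and van de Geer (2010) treat many covariates, and Khalili, Liu, Nguyen and Ho (2026) treat an overspecified order, again with parametric components. Hunter and Young (2012), Ma, Wang, Xu and Yao (2018) and Kitamura and Laage (2018) leave the error laws unspecified but keep the mixing proportions fixed. For a homogeneous population with an unknown monotone link, rank correlation gives root-$n$ estimators [Han (1987), Sherman (1993), Lin and Peng (2013)].

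A separate literature concerns testing for rare association. It includes the tau-path method [Yu, Verducci and Blower (2011), Zhang, Ding and Lin (2017)], the detection of smooth filaments [Arias-Castro, Donoho and Huo (2006)] and sparse Gaussian copula mixtures [Arias-Castro, Huang and Verzelen (2020)]. Closest in technique is the detection of a faint path in a lattice [Arias-Castro, Candès, Helgason and Zeitouni (2008), Chatterjee and Zeitouni (2018)]. None of these testing problems involves a regression vector to be estimated.

We find the order of the critical size and the minimax exponent above it. The conditions are given in Section 2.1. The main ones are Gaussian covariates, a smooth majority, a hidden component with polynomially small noise, and an upper bound on $s\log d$. Under these conditions three things happen.

1. A subpopulation of $o(\sqrt n)$ subjects can suffice for estimation, and for variable selection if the nonzero effects are not too small. The order of the critical size does not depend on the number of covariates.
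2. The transition is abrupt. For example, let $\sigma=1/n$ and $s\log d=n^{o(1)}$, and fix $\eta>0$. Multiplying the size of the subpopulation by a constant takes the error from order one to at most $n^{-1+\eta}$.
3. Above the threshold there are four regimes. Unknown membership affects the exponent in only one of them.

Section 2 gives the model, the method and the main theorem. Section 3 contains closing remarks. All proofs are in Supplementary Sections S1–S5, which follow the text.

## 2. Model and method

### 2.1. A model for a rare subpopulation

Let $Y$ be the log failure time, $Y^c$ the log censoring time and $Z\in\mathbb R^d$ the covariates. We observe $n$ independent copies of $(Z,\min(Y,Y^c),\mathbf 1\{Y\le Y^c\})$. The law of $(Z,Y)$ is
$$
(1-\varepsilon)P_0+\varepsilon P_1,\qquad\text{where}\quad h(Y)=\beta^\top Z+e\quad\text{under }P_1. \tag{2.1}
$$
Here $h$ is an unknown increasing bijection of $\mathbb R$, and $\beta$ is a unit vector with at most $s$ nonzero entries. We call $P_0$ the majority and $P_1$ the hidden component. Put
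$$
k=n\varepsilon,\qquad D=s\log d,\qquad m=\lfloor\min(\sqrt n,1/\sigma)\rfloor .
$$

The analysis uses the failures observed in a known interval of log times, which we take to be $[0,1]$. Fix $\kappa\in(0,1/20]$, $\alpha\in(0,1/2)$ and constants $\Lambda_p\ge p!$ for $p\ge1$.

**R.1 (Design).** $Z\sim N(0,I_d)$ under both $P_0$ and $P_1$, and $Y^c$ is independent of $(Z,Y)$ and of the component label.

**R.2 (Errors).** The error $e$ is independent of $Z$. It has an unknown log-concave density $f_e$ with mean zero and variance at most $\sigma^2$.

**R.3 (Follow-up and overlap).** $\Pr(Y^c\ge1)\ge\kappa$. The interval $h([0,1])$ lies in $[-1/\kappa,1/\kappa]$ and has length at least $\kappa$. On this interval the density of $h(Y)$ under $P_0$ lies between $\kappa$ and $1/\kappa$.

**R.4 (Smooth majority).** $P_0$ has a density $p_0(z,y)$ that is smooth in $z$. For every unit vector $\gamma$ and every $p$, its derivatives in direction $\gamma$ satisfy $\int|\partial_\gamma^pp_0|\le\Lambda_p$. For $y\in[0,1]$, the $P_0$-density of $\gamma^\top Z$ given $Y=y$ is at most $1/\kappa$.

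**R.5 (Scaling).** $d\ge n$, $s\ge2$, $\varepsilon\le n^{-\alpha}$, $n^{-1/\alpha}\le\sigma\le n^{-\alpha}$ and $D\le n^{-\alpha}m$.

Let $\mathcal P$ be the class of models satisfying R.1–R.4. Let $\mathcal P_0$ consist of the same models with the hidden component removed.

For suitable constants, the majority can be any finite mixture of log-normal AFT models with bounded intercepts, bounded slope norms, and scales bounded away from zero and infinity. Its slopes need not be sparse. An affine $h$ makes the hidden component an AFT model, and R.2 allows normal, logistic and extreme value errors. Follow-up may end at $y=1$.

### 2.2. A two-stage method

The first stage finds a rough direction and a thin band containing the hidden subjects. The second compares pairs of subjects inside that band.

Fix $\eta\in(0,\alpha/4]$. Let $b=2^J$ be the largest power of two not exceeding $n^{\eta/40}$, and set
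$$
w=\max(\varepsilon,1/m),\qquad \tau=4\sigma+D/k^2,\qquad p=\lceil2000/\eta\rceil .
$$
Let $\mathcal N$ be an $n^{-30}$-net of the $s$-sparse unit vectors with $\log|\mathcal N|=O(D)$. Both stages remove the majority by the finite difference
$$
\nabla_vF(z,y)=\sum_{l=0}^p(-1)^l\binom plF(z+lv,y).
$$

**Preparation.** Reserve a quarter of the sample. Cut $[0,1]$ into $m$ intervals $R_1,\dots,R_m$, called *rows*, at the empirical quantiles of its observed failure times in $[0,1]$. Group consecutive rows into *slabs* of between $C_1b$ and $2C_1b$ rows, where $C_1$ is a large constant.

From the remaining data take three subsamples whose sizes are independent Poisson variables with mean $n/8$. This is possible with probability tending to one. Keep the pairs $(Z,Y)$ of subjects observed to fail in $[0,1]$, and call the resulting point sets $\Pi_1,\Pi_2,\Pi_3$.

**Stage 1.** For $\gamma\in\mathcal N$ and an integer $u$, let $F_{uv}$ be the indicator of the cell
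$$
\{(z,y):5u/m\le\gamma^\top z<(5u+1)/m,\ y\in R_v\}.
$$
With $\lambda=n/m^2$, a large constant $C_2$ and auxiliary independent standard normal variables $\xi_{uv}$, put
$$
X_{uv}=C_2^{-1}\Big\{\lambda^{-1/2}\sum_{x\in\Pi_1}\nabla_{5b^2\gamma/m}F_{uv}(x)+\xi_{uv}\Big\}. \tag{2.2}
$$
A *window* consists of one slab and $b+1$ consecutive values of $u$. Its *location* is $5u/m$ for the first of these values, and we use all locations in $[-1/\kappa,1/\kappa]$. To each window apply the test of Lemma S1, which looks for an increasing path of slightly positive means.

Reject $\mathcal P_0$ if some $\tilde\beta\in\mathcal N$ has a rejecting window in every slab. In that case choose one such window in each slab $B$ and call its location $u_B$. Otherwise return an arbitrary estimate.

**Stage 2.** Let $\chi_B$ be the indicator of the band $\{y\in B,\ |\tilde\beta^\top z-u_B|\le2b^4w\}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi=2\Phi-1$. For $x_i=(z_i,y_i)$ define
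$$
K_\gamma(x_1,x_2)=\chi_B(x_1)\chi_B(x_2)\operatorname{sgn}(y_2-y_1)\,\psi\{\gamma^\top(z_2-z_1)/\tau\},
$$
$$
M_B(\gamma)=\sum_{x_1\in\Pi_2}\sum_{x_2\in\Pi_3}\nabla^{(1)}\nabla^{(2)}K_\gamma(x_1,x_2), \tag{2.3}
$$
where $\nabla^{(i)}$ acts on $x_i$ with step $5b^4w\tilde\beta$.

Divide the slabs into $b\lceil D\rceil$ groups of nearly equal size, and sum (2.3) within each group. Say that $\gamma'$ *beats* $\gamma$ if its sum is at least as large in at least half of the groups. The estimator is
$$
\hat\beta\in\arg\min_{\gamma\in\mathcal N}\ \max\{\|\gamma'-\gamma\|:\gamma'\in\mathcal N\text{ beats }\gamma\}.
$$
The kernel is a localized form of smoothed rank correlation. The final selection follows Birgé (2006) and the median-of-means tournaments of Lugosi and Mendelson (2020).

### 2.3. Large sample properties

Define
$$
\vartheta_n=n\varepsilon^2\log n\,\log\log n,\qquad
r_n=\frac{\sqrt{nD\sigma^3}}{k}+\sigma\sqrt{\frac Dk}+\frac{\sqrt{D\sigma}}k+\frac D{k^2}.
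$$
Constants $c,C>0$ may depend on $\alpha,\kappa,\eta$ and $(\Lambda_p)$, and may change from line to line. Those in parts (a) and (c) below depend only on $\alpha$.

**THEOREM 1.** *Consider model (2.1) under R.1–R.5.*

(a) *(Below the threshold.) For large $n$, every test of $\mathcal P_0$ against $\mathcal P$ has maximal type I and type II errors that sum to at least $1-C\sqrt{\vartheta_n}$. Every estimator $\bar\beta$ with values in the unit sphere satisfies*
$$
\sup_{\mathcal P}\Pr(\|\bar\beta-\beta\|>1)\ge1-4/d-C\sqrt{\vartheta_n}.
$$

(b) *(Above the threshold.) For each $\eta\in(0,\alpha/4]$ there is a constant $C_\eta\ge1$ such that, if $\vartheta_n\ge C_\eta$, the following hold uniformly as $n\to\infty$.*

(i) *Both error probabilities of the Stage 1 test tend to zero.*

(ii) *Over $\mathcal P$, $\Pr(\|\hat\beta-\beta\|\le n^\eta r_n)\to1$.*

(iii) *If every nonzero $|\beta_j|$ exceeds $2n^\eta r_n$, then $\{j:|\hat\beta_j|>n^\eta r_n\}$ equals the support of $\beta$ with probability tending to one.*

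(c) *(Optimality.) If $\vartheta_n\ge1$ and $n$ is large, every estimator satisfies*
$$
\sup_{\mathcal P}\Pr\big(\|\bar\beta-\beta\|\ge c\,r_n/\log^3n\big)\ge1/2 .
$$
*With the first term of $r_n$ omitted, this remains true when all component labels are revealed and there is no censoring.*

PROOF. Part (b) is proved in Sections S1–S3, part (a) in Section S4 and part (c) in Section S5. □

If $\vartheta_n\to\infty$, the minimax error is therefore $r_nn^{o(1)}$. Ignoring logarithms, the regimes are as follows.

| Noise level | Minimax error | What limits the accuracy |
|---|---|---|
| $\sigma\ge\varepsilon$ | $\sqrt{nD\sigma^3}/k$ | The majority outnumbers the hidden subjects inside their band |
| $1/k\le\sigma\le\varepsilon$ | $\sigma\sqrt{D/k}$ | Ordinary regression error for $k$ subjects |
| $D/k^2\le\sigma\le1/k$ | $\sqrt{D\sigma}/k$ | The link absorbs small changes in $\beta$, except for unusually close pairs |
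| $\sigma\le D/k^2$ | $D/k^2$ | The closest pairs are about $k^{-2}$ apart |

The threshold is free of the dimension for the following reason. The window test needs only $b$ columns, and $\log b$ is of the same order as $\log n$. It can therefore be repeated independently in about $m/b$ slabs at the cost of a constant factor in $\varepsilon$. These repetitions pay for the search over $\mathcal N$.

## 3. Closing remarks and conclusions

Under R.1–R.5, detecting a hidden subpopulation and estimating its covariate effects require the same order of size. Once this size is exceeded, the exponent of the error is known for every noise level in the range considered. Censoring as in R.3 changes neither the order of the threshold nor the exponent.

The theorem concerns what the data contain, and the procedure is not meant for samples of a few hundred patients. Its constants are large, it searches over all sparse directions, and it is tuned with $s$, $\varepsilon$, $\sigma$ and the constants of the model. We have not determined the logarithmic factors in the estimation rate. Efficient computation, non-Gaussian designs and hidden components with noise of constant order are not covered.

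## SUPPLEMENTARY MATERIAL

### S1. A test for a faint increasing path

Polynomial statistics were used for lattice paths by Chatterjee and Zeitouni (2018), and chain statistics like the one below appear in Berger and Lacoin (2017). We gain a factor $\log J$ by concentrating the kernel around a nearly extremal slope of the path. Notation introduced in this section is local to it.

**LEMMA S1.** *Fix an integer $A\ge1$ and a number $K\ge1$. Let $b=2^J$ and $M\le b^2$, and let $X_{uv}$, $0\le u\le b$, $1\le v\le M$, be independent. There are a constant $C(A,K)$ and a test with the following properties for large $J$.*

(i) *If all means are zero and all variances are at most one, it rejects with probability at most $e^{-J^2}$.*

(ii) *Suppose that all means are nonnegative and that $E(X_{uv}-EX_{uv})^4\le K(\operatorname{Var}X_{uv})^2$. Suppose also that $EX_{u,f(u)}\ge\mu$ for all $u$, where $0\le f(u+1)-f(u)\le A$ and $\mu^2J\log J\ge C(A,K)$. Then it accepts with probability at most $e^{-J^2}$.*

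PROOF. *A moment inequality.* Let $\Psi$ be a multilinear polynomial of degree at most $l$ in independent variables of kurtosis at most $K$. Then
$$
E\Psi^4\le H^l(E\Psi^2)^2,\qquad H=\max(3K,16).
$$
This is a form of Bonami's inequality; see Mossel, O'Donnell and Oleszkiewicz (2010). To check it, standardize the variables and write $\Psi=x\Psi_1+\Psi_2$, where $x$ is the last one. Then $E\Psi^4\le3KE\Psi_1^4+8E\Psi_1^2\Psi_2^2+E\Psi_2^4$, and Cauchy–Schwarz and induction finish the proof.

Put $q=\lceil\log J\rceil$ and $\pi=H^{-3q}$. For nonzero $\Psi$ of degree at most $q+1$, the Paley–Zygmund inequality gives
$$
\Pr\{|\Psi|>(E\Psi^2)^{1/2}/2\}\ge\pi. \tag{S1.1}
$$

*The test.* Let $N=2^{\lceil\sqrt J\rceil}$. A *frame* consists of integers $j\in[J/2,J]$ and $u^*\in[0,b-2^j]$ and a slope $a\in2^{-j}\mathbb Z\cap[0,A]$. There are $e^{O(J)}$ frames.

Given a frame, put $L(r)=j-\lfloor\log_2r\rfloor$ for integers $r\ge1$. Call $r$ admissible if $2\lceil\sqrt J\rceil\le L(r)\le J/4$. For admissible $r$ let
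$$
\omega_r=rL(r)/J\ge1,\qquad G(r,v)=\omega_r^{-1}\exp(-|v-ar|/\omega_r),
$$
and let $G(r,v)=0$ for other $r$. Summing over admissible $r$ one octave at a time gives
$$
V:=\sum_r\omega_r^{-1}\ge cJ\log J,\qquad \sum_{r,v}G(r,v)^2\le2V .
$$

Cut the $2^j$ columns starting at $u^*$ into $N$ blocks of length $\ell=2^j/N$. Note that $qr\le\ell/2$ for admissible $r$. A *box* of level $z\ge0$ is the product of a block and the rows in $(A\ell z,A\ell(z+2)]$. For each box put
$$
\Psi=\sum\ \prod_{i=1}^qG(u_i-u_{i-1},v_i-v_{i-1})\prod_{i=0}^qX_{u_iv_i},
$$
where the sum is over sequences of cells in the box with $u_0<\dots<u_q$. Call the box *open* if
$$
|\Psi|>t:=\sqrt{2A}\,\ell\,(2V)^{q/2}\,2^q/\pi .
$$
Reject if some frame has a sequence of boxes, one per block and with level increments in $\{0,1\}$, of which at least $N_0=\lceil N\pi/4\rceil$ are open. Observe that $N_0/J^2\to\infty$.

*Proof of (i).* Distinct sequences of cells give orthogonal monomials, so $E\Psi^2\le2A\ell^2(2V)^q$. A box is thus open with probability at most $4^{-q}\pi^2$. Boxes in different blocks are independent. In a given frame, the number of possible sets of $N_0$ open boxes is at most
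$$
M\binom N{N_0}\binom{2N}{N_0}\le M(32e^2/\pi^2)^{N_0}.
$$
The rejection probability is therefore at most $e^{O(J)}(32e^24^{-q})^{N_0}\le e^{-J^2}$.

*Proof of (ii).* Let $a_i=\min_u\{f(u+2^i)-f(u)\}/2^i\in[0,A]$. Choose $j\in\{0,\dots,J\}$ minimizing $a_j-2Aj/J$. Comparison with the index $J$ shows that $j\ge J/2$. With $a=a_j$, minimality also gives
$$
a_i\ge a-2A(j-i)/J\qquad(i\le j).
$$
Use the frame $(j,u^*,a)$, where $u^*$ attains $a_j$.

Put $e_r(u)=f(u+r)-f(u)-ar$. Writing an admissible $r$ in binary, we get
$$
e_r(u)\ge-\frac{2A}J\sum_{i\le\log_2r}2^i(j-i)\ge-8A\omega_r .
$$
The sum of $e_r(u)$ over $u^*\le u\le u^*+2^j-r$ is at most
$$
ar2^j-ar(2^j-r+1)\le Ar^2\le A\omega_r2^j .
$$
Hence the sum of $|e_r(u)|$ over this range is at most $17A\omega_r2^j$. Let $p_r=1/(V\omega_r)$, which is a probability distribution on the admissible steps. By Markov's inequality, at least half of the blocks satisfy
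$$
\frac1\ell\sum_rp_r\sum_{u:\ u,\,u+r\in\text{block}}\frac{|e_r(u)|}{\omega_r}\le34A. \tag{S1.2}
$$

In each block take the level $z$ for which the first value of $f$ lies in $(A\ell z,A\ell(z+1)]$. These boxes contain the path, and their levels have increments in $\{0,1\}$.

Consider a block satisfying (S1.2). Draw $u_0$ uniformly from its first half, and let $u_i=u_{i-1}+r_i$ with independent steps of law $(p_r)$. Each $u_{i-1}$ has point probabilities at most $2/\ell$ and is independent of $r_i$. Keeping only the terms of $\Psi$ on the path and applying Jensen's inequality,
$$
E\Psi\ge\frac\ell2\mu^{q+1}V^q\,E\exp\Big\{-\sum_{i=1}^q\frac{|e_{r_i}(u_{i-1})|}{\omega_{r_i}}\Big\}\ge\frac\ell2\,\mu\,(\mu Ve^{-68A})^q .
$$
If $C(A,K)$ is large enough, then $E\Psi/t\ge c\mu e^q\ge c\mu J\ge2$. By (S1.1), at least $N/2$ independent boxes are each open with probability at least $\pi$. Chernoff's inequality bounds the acceptance probability by $e^{-N\pi/16}\le e^{-J^2}$. □

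### S2. Analysis of the first stage

By R.3, the density of $h(Y)$ among the retained failures is bounded above and below on $h([0,1])$. Since $n/m\ge\sqrt n$, Chernoff's inequality shows that, with probability tending to one, every $h(R_v)$ has length between $c/m$ and $C/m$. We condition on such rows. We choose $C_1$ so that, for every slab $B$, the length $\ell_B$ of $h(B)$ satisfies
$$
5(b+3)/m\le\ell_B\le Cb/m .
$$
Fix a point $t_B\in h(B)$.

The $\Pi_i$ are independent Poisson processes with intensity $\nu=\nu_0+\nu_1$ on $\mathbb R^d\times[0,1]$. Here
$$
d\nu_0=\tfrac n8(1-\varepsilon)S_c(y)\,dP_0,\qquad d\nu_1=\tfrac k8S_c(y)\,dP_1,\qquad S_c(y)=\Pr(Y^c\ge y)\in[\kappa,1].
$$
We call a quantity *negligible* if it is $O(n^{-20})$.

By R.4, for every unit vector $\gamma$, interval $I$ and bounded function $F$,
$$
\nu_0(\gamma^\top z\in I,\ y\in R_v)\le Cn|I|/m,\qquad
\Big|\int\nabla_{t\gamma}F\,d\nu_0\Big|\le n\Lambda_pt^p\sup|F|. \tag{S2.1}
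$$
For the two steps used in Section 2.2, $n\Lambda_pt^p=O(n^{-40})$.

For a unit vector $\gamma$ put $\rho=\gamma^\top\beta$ and $\rho'=(1-\rho^2)^{1/2}$. Under $P_1$,
$$
\gamma^\top Z=\rho\,\beta^\top Z+\rho'\xi,\qquad \xi\sim N(0,1)\text{ independent of }(\beta^\top Z,Y). \tag{S2.2}
$$
Log-concavity gives $\Pr(|e|>t\sigma)\le e^{1-t}$ [Lovász and Vempala (2007)]. Consequently, if $\rho'<b^3w$, then
$$
|\gamma^\top z-\rho t_B|\le b^4w/2\quad\text{for all but a negligible $\nu_1$-mass of slab }B. \tag{S2.3}
$$
The exceptional mass here, and in the other tail bounds below, is smaller than every power of $1/n$.

The variable $X_{uv}$ uses the counts in the cells $(u-lb^2,v)$, $0\le l\le p$. Within a window these cells are distinct, so the $X_{uv}$ are independent. Since $\lambda\ge1$, their kurtosis is at most $K=3+4^p$. Because of the Gaussian term in (2.2), we may change the means in a window by negligible amounts at a cost $O(n^{-10})$ in total variation.

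*Inactive windows.* Call a window in slab $B$ *inactive* for $\gamma$ if $\rho'\ge b^3w$, or if its location is more than $b^4w$ from $\rho t_B$.

Suppose first that $\rho'\ge b^3w$. A row has $\nu_1$-mass at most $Ck/m$, so by (S2.2) each cell has $\nu_1$-mass at most $Ck/(m^2\rho')\le C\lambda$. The smoothness of the normal density bounds the $\nu_1$-integral of the difference in (2.2) by
$$
Ck\{5b^2/(m\rho')\}^p\le Ck(5/b)^p,
$$
which is negligible. In any other inactive window, (S2.3) shows that all the cells used have negligible $\nu_1$-mass.

Together with (S2.1), this shows that the means in an inactive window are negligible. The variances are at most one if $C_2$ is large. By Lemma S1(i), a given slab contains a rejecting inactive window for a given $\gamma$ with probability at most $1/n$. Slabs are independent and there are at most $\sqrt n$ of them. Hence
$$
\Pr(\text{some }\gamma\in\mathcal N\text{ has rejecting inactive windows in more than }D\text{ slabs})\le|\mathcal N|\,n^{-D/2}\to0. \tag{S2.4}
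$$
The number of slabs is of order $m/b$, which is much larger than $bD$. Under $\mathcal P_0$ we have $\nu_1=0$, and the same argument applies to all windows. So the type I error tends to zero.

*The true direction.* Let $\beta^\circ\in\mathcal N$ be within $n^{-30}$ of $\beta$, and take $\gamma=\beta^\circ$. Every slab has a window whose disjoint intervals $((5u-2)/m,(5u+3)/m)$ all lie in $h(B)$.

Consider the hidden subjects with $\beta^\top Z$ in the middle half of $[5u/m,(5u+1)/m)$ and $|e|\le2/m$. They have $\nu_1$-mass at least $ck/m$. All but a negligible mass of them fall in column $u$ for $\beta^\circ$. Their values of $h(Y)$ lie in the $u$th interval, which meets a bounded number of rows. One of these rows, $f(u)$, therefore gives a cell of $\nu_1$-mass at least $ck/m$.

The function $f$ is nondecreasing, with increments bounded by a constant $A$. The comparison cells, those with $l\ge1$, are at distance of order $b^2/m$ from $h(B)$ and have negligible $\nu_1$-mass. Up to negligible terms, all means in the window are thus nonnegative, and
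$$
EX_{u,f(u)}\ge ck/(m\sqrt\lambda)=c\sqrt n\,\varepsilon .
$$
Since $J$ is of order $\log n$, Lemma S1(ii) applies when $\vartheta_n\ge C_\eta$. With probability tending to one, $\beta^\circ$ has a rejecting window in every slab. This proves Theorem 1(b)(i).

Finally, by (S2.4), with probability tending to one the window chosen for $\tilde\beta$ is inactive in at most $D$ slabs. Call the other slabs *correct*.

### S3. Analysis of the second stage

Condition on a first stage with the properties just obtained. Let $B$ be a correct slab and write $\ell=\ell_B$. By (S2.3), all but a negligible $\nu_1$-mass of $B$ lies in the band and leaves the band after a shift by $5lb^4w\tilde\beta$ with $l\ge1$. With (S2.1), this gives
$$
\int\nabla F\,d\nu=\int F\,d\nu_1+O(n^{-40}\sup|F|)\quad\text{for every $F$ vanishing outside the band}. \tag{S3.1}
$$

Fix $\gamma\in\mathcal N$ with $\delta:=\|\gamma-\beta\|\ge n^\eta r_n/2$, and put
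$$
\bar\delta=\min(\delta,1/m),\qquad\bar\tau=\tau+\bar\delta .
$$
Since $\vartheta_n\ge1$, we have $n/k^2\le\log^2n$. Condition R.5 then gives $n^{-2}\le\tau\le5/m\le\ell/16$.

*The mean.* Apply (S3.1) in each argument of (2.3), and integrate out the normal variables in (S2.2). Up to a negligible term,
$$
EM_B(\gamma)=\int_0^\infty a(x)\psi(c_\gamma x)\,dx,\qquad c_\gamma=\frac{\rho}{\{\tau^2+2(1-\rho^2)\}^{1/2}}\le\frac1{(\tau^2+\delta^2)^{1/2}} .
$$
Here, with $\bar S=S_c\circ h^{-1}$,
$$
a(x)=\frac{k^2}{32}\iint_{t_1<t_2\text{ in }h(B)}\bar S(t_1)\bar S(t_2)\int\phi(u)\phi(u+x)\,\Gamma\,du\,dt_1\,dt_2,
$$
$$
\Gamma=f_e(t_1-u)f_e(t_2-u-x)-f_e(t_2-u)f_e(t_1-u-x).
$$
A log-concave location family is totally positive of order two [Karlin (1968)], so $\Gamma\ge0$ and $a\ge0$.

Let $\tau\le x\le\ell/4$. The weights multiplying $\Gamma$ are bounded below for $|u|\le1/\kappa+1$, and the integral of $\Gamma$ over the other values of $u$ is smaller than every power of $1/n$. Let $e^*$ be the difference of two independent errors and $f^*$ its density. Then
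$$
\int\Gamma\,du=f^*(t_2-t_1-x)-f^*(t_2-t_1+x)\ge0 .
$$
Restricting to $t_2-t_1\le\ell/2$ gives, up to a negligible term,
$$
a(x)\ge ck^2\ell\,\{\Pr(|e^*|<x)-\Pr(|e^*-\ell/2|<x)\}\ge ck^2\ell .
$$
The last step uses $\tau\ge4\sigma$ and Chebyshev's inequality.

The function $\tau'\mapsto\int_\tau^{\ell/4}\{\psi(x/\tau)-\psi(x/\tau')\}\,dx$ is increasing and vanishes at $\tau$. On $[\tau,\ell/8]$ its derivative is at least $2\int_1^2x\phi(x)\,dx$. Take $\tau'=(\tau^2+\delta^2)^{1/2}$. Since $c_\beta=1/\tau$, and replacing $\beta$ by $\beta^\circ$ has a negligible effect, we obtain
$$
E\{M_B(\beta^\circ)-M_B(\gamma)\}\ge c\,\frac{k^2\bar\delta^2}{m\bar\tau}. \tag{S3.2}
$$
The right side is at least $cn^{-5}$, so the negligible terms are indeed absorbed.

*The variance.* Write $\lesssim$ for an inequality that holds up to a constant times a power of $b$. This absorbs logarithms. The powers accumulated in the rest of the section total less than $30$.

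Let $K^*=K_{\beta^\circ}-K_\gamma$ and $H=\nabla^{(1)}\nabla^{(2)}K^*$. For independent Poisson processes, the variance of $M_B(\beta^\circ)-M_B(\gamma)$ equals
$$
\iint H^2\,d\nu\,d\nu+\int\Big(\int H\,d\nu(x_2)\Big)^2d\nu(x_1)+\int\Big(\int H\,d\nu(x_1)\Big)^2d\nu(x_2).
$$
By (S2.1), the points having one of their $p+1$ shifts in the band have $\nu$-mass $\lesssim nw/m$.

Suppose that $\delta\le1/m$. Outside a negligible mass, $|(\beta^\circ-\gamma)^\top z|$ and $|(\beta^\circ-\beta)^\top z|$ are at most $b\delta/8$ for a point and all its shifts. For such points, up to an exponentially small term,
$$
|K^*|\lesssim(\delta/\bar\tau)\,\mathbf 1\{|\beta^\top(z_2-z_1)|\le b\bar\tau\}.
$$
The points of the slab with $\beta^\top z$ in a given interval of length $2b\bar\tau$ have $\nu_1$-mass $\lesssim k\bar\tau$ and $\nu$-mass $\lesssim nw\bar\tau$. Using (S3.1) for the inner integrals, we get
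$$
\operatorname{Var}\{M_B(\beta^\circ)-M_B(\gamma)\}\lesssim\frac{nw}m\Big(\frac{\bar\delta}{\bar\tau}\Big)^2\big(nw\bar\tau+k^2\bar\tau^2\big). \tag{S3.3}
$$
If $\delta>1/m$, use $|K^*|\le2$ and the fact that the slab has $\nu_1$-mass $\lesssim k/m$. The variance is then $\lesssim(nw/m)^2+(nw/m)(k/m)^2$. This is again (S3.3), because $\bar\delta$ and $\bar\tau$ are now both of order $1/m$.

*Comparison within a group.* Put $Q=nw/k^2$. Each group contains at least $cm/(b^2D)$ independent slabs. For a group of correct slabs, (S3.2) and (S3.3) show that the ratio of the variance to the squared mean is
$$
\lesssim\frac{D(\bar\tau Q^2+\bar\tau^2Q)}{\bar\delta^2}\lesssim\frac{D(\tau Q^2+\tau^2Q)}{\bar\delta^2}+\frac{DQ^2}{\bar\delta}+DQ. \tag{S3.4}
$$
From $n/k^2\lesssim1$ we have $w\lesssim\sigma+\varepsilon$ and $m\lesssim k$. Hence
$$
Q\lesssim\frac{n\sigma}{k^2}+\frac1k\lesssim\frac1m,\qquad Q^2\lesssim\frac{n\sigma^2+1}{k^2}.
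$$
Comparing with the terms of $r_n$ and using $D\le n^{-\alpha}m$, we find
$$
DQ\lesssim n^{-\alpha},\qquad DQ^2\lesssim r_n,\qquad D(\sigma Q^2+\sigma^2Q)\lesssim r_n^2,\qquad r_n\lesssim n^{-\alpha/2}/m .
$$
Since $D/k^2\le r_n$, the first three bounds give $D(\tau Q^2+\tau^2Q)\lesssim r_n^2$. The fourth gives $\bar\delta\ge n^\eta r_n/2$. So (S3.4) is $O(b^{30}n^{-\eta})=o(1)$. By Chebyshev's inequality, the group strictly prefers $\beta^\circ$ to $\gamma$ with probability at least $0.9$.

*The tournament.* At most $D$ of the $b\lceil D\rceil$ independent groups contain an incorrect slab. By Hoeffding's inequality, $\gamma$ beats $\beta^\circ$ with probability at most $e^{-cbD}$. Since $\log|\mathcal N|=O(D)$, with probability tending to one every point that beats $\beta^\circ$ is within $n^\eta r_n/2+n^{-30}$ of it.

Either $\hat\beta$ beats $\beta^\circ$ or $\beta^\circ$ beats $\hat\beta$. In both cases $\|\hat\beta-\beta^\circ\|\le n^\eta r_n/2+n^{-30}$, in the second by the definition of $\hat\beta$. This proves Theorem 1(b)(ii), and (iii) follows at once. □

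### S4. The lower bound on the threshold

We need a random link that is unlikely to stay near any given curve. Unpredictable paths were introduced by Benjamini, Pemantle and Peres (1998) and used for detection bounds by Arias-Castro et al. (2008). The uniform variables below are in the manner of Häggström and Mossel (1998). We combine them with a bounded function of a logarithmically correlated Gaussian field, built from intervals as in Bacry and Muzy (2003). Notation introduced in the lemma and its proof is local to them.

**LEMMA S2.** *Let $M=2^J$ with $J$ large. There is a random sequence $S(0)=0,S(1),\dots,S(M)$ with increments in $[-1,1]$ such that, for all real $t(1),\dots,t(M)$ and $0\le\lambda\le1/(CJ\log J)$,*
$$
E(1+\lambda)^{\#\{x\ge1:\ |S(x)-t(x)|\le3\}}\le1+C\lambda J\log J .
$$

PROOF. *Construction.* For $a=1,2,3$ and every integer interval $I$ of length $2^j$, $0\le j<J$, take independent variables $\xi^a_I\sim N(0,1/(J2^j))$. Call $j$ the level of $I$, and put
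$$
\theta_j^a(x)=\sum_{I\ni x,\ |I|\ge2^j}\xi_I^a,\qquad v_j(x)=e^{-j/(2J)}\sum_{a=1}^3\cos\theta_j^a(x).
$$
Then $v_j$ is the conditional expectation of $v_0$ given the levels $j$ and above. For the dyadic intervals of $\{1,\dots,M\}$ of the same lengths, take independent variables $U_I$ uniform on $[0,1]$. Define
$$
S(x)=\frac14\sum_{y=1}^x\Big\{v_0(y)+\frac1J\sum_{\text{dyadic }I\ni y}U_I\Big\}.
$$

Let $B=\lceil3\log_2J\rceil$. Let $\Omega$ be the event that, for all $j$ and $a$, the following hold within $\{1,\dots,M\}$:
$$
\Big|\sum_{x\in G}(v_0-v_j)(x)\Big|\le12|G|/J\quad\text{for intervals with }|G|\ge2^{j+B}, \tag{S4.1}
$$
$$
|\theta_j^a(x)-\theta_j^a(y)|\le1/4\quad\text{for }|x-y|\le2^{j-B+1}. \tag{S4.2}
$$

Given the levels $j$ and above, the terms of (S4.1) in one residue class modulo $2^j$ are independent and centered, and each has range at most $6$. By Hoeffding's inequality, their sum exceeds $12(J|G|2^{-j})^{1/2}$ in absolute value with probability at most $2e^{-4J}$. There are at most $M^3$ such sums, and adding over the classes gives (S4.1). The difference in (S4.2) is normal with variance at most $8/J^4$. Hence $\Pr(\Omega)\ge1/2$ for large $J$. The sequence in the lemma is $S$ conditioned on $\Omega$.

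*Reduction to gaps.* Fix $0=x_0<x_1<\dots<x_q\le M$. Define the gaps $G_i=(x_{i-1},x_i]$, with lengths $g_i$ and scales $j_i=\lfloor\log_2g_i\rfloor$. We bound the unconditioned probability of
$$
\mathcal E=\Omega\cap\{|S(x_i)-t(x_i)|\le3,\ 1\le i\le q\}.
$$

Each gap contains a dyadic interval of length greater than $g_i/4$, whose variable $U_I$ affects the increment of $S$ over that gap only. Condition on all other uniform variables. Given also the Gaussian variables, $\mathcal E$ has probability at most $\prod_iC/(1+g_i/J)$. By (S4.1), this probability is zero unless
$$
\Big|\sum_{x\in G_i}v_{(j_i-B)_+}(x)-c_i\Big|\le C(1+g_i/J)\quad\text{for all }i, \tag{S4.3}
$$
where the numbers $c_i$ do not depend on the Gaussian variables.

Order the gaps by decreasing scale, breaking ties from left to right. For a gap other than the first, consider the nearest earlier gap on each side, where there is one. The later of these in the ordering is its *parent*. This defines a binary tree, the Cartesian tree of the ordering. Let $L_i$ be the scale of the parent minus $j_i$, with $L_i=J-j_i$ at the root.

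*One gap.* Suppose that $L_i\ge2B$, and put $j^*=j_i+L_i-B$. Let $\mathcal E_i$ be the event that (S4.3) holds for $i$ and that (S4.2) holds on $G_i$ at level $j^*$. Call a Gaussian variable *fresh* if its interval meets $G_i$ and its level lies in $[(j_i-B)_+,j^*)$.

No earlier event $\mathcal E_l$ involves a fresh variable. Indeed, the nearest earlier gaps use only levels $j^*$ and above. An interval that meets $G_i$ and a more distant earlier gap contains one of the nearest ones, so its level exceeds $j^*$.

Condition on all Gaussian variables that are not fresh, and assume that (S4.2) holds on $G_i$ at level $j^*$. On $G_i$,
$$
\theta^a_{(j_i-B)_+}(x)=\theta^a_{j^*}(x)+\omega N_a+\zeta_a(x).
$$
Here $\omega N_a$, with $N_a$ standard normal, collects the fresh intervals that contain $G_i$, and $\zeta_a$ collects the other fresh intervals. Counting intervals gives
$$
1\ge\omega^2\ge\frac{L_i-B-2}{2J}\ge\frac{L_i}{8J},\qquad \operatorname{Var}\zeta_a(x)\le\frac{B+3}J .
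$$
Except with probability $CB/J$, the average of each $|\zeta_a|$ over $G_i$ is at most $1/4$. Given such $\zeta_a$, the sum in (S4.3) has the form
$$
g_i\sum_{a=1}^3A_a\cos(\varphi_a+\omega N_a),\qquad A_a\ge e^{-1/2}/2,
$$
with fixed amplitudes $A_a$ and phases $\varphi_a$.

Van der Corput's lemma [Stein (1993), Chapter VIII] bounds $|\int e^{\mathrm iu\cos y}dy|$ by $C|u|^{-1/2}$ on any interval of length at most $2\pi$. Integrating by parts against the normal density, one period at a time, gives
$$
\big|Ee^{\mathrm iu\cos(\varphi+\omega N_a)}\big|\le C(\omega^2|u|)^{-1/2}.
$$
By Fourier inversion, $\sum_aA_a\cos(\varphi_a+\omega N_a)$ has density at most
$$
C\int\min\{1,(\omega^2|u|)^{-3/2}\}\,du\le C/\omega^2 .
$$
The conditional probability of $\mathcal E_i$ is therefore at most $C\{(1+g_i/J)J/(g_iL_i)+B/J\}$.

*Summation.* Multiplying these bounds in the chosen order gives
$$
\Pr(\mathcal E)\le\prod_{i=1}^q\frac{CJ}{g_i}\,W(L_i),\qquad
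W(L)=\begin{cases}1,&L<2B,\\ 1/L+B/J,&L\ge2B.\end{cases}
$$
The sum of $1/g$ over the lengths of one scale is at most one. The scales are determined by the $L_i$ and the shape of the tree, and there are at most $4^q$ shapes. Also $\sum_{L=0}^JW(L)\le C\log J$. Summing over $x_1<\dots<x_q$ and dividing by $\Pr(\Omega)$ gives at most $(CJ\log J)^q$. This sum is the coefficient of $\lambda^q$ in the expectation to be bounded, and the lemma follows. □

PROOF OF THEOREM 1(a). We may assume that $\vartheta_n$ is small, since otherwise the claim is empty. Take no censoring. Under $P_0$ let $Y$ be independent of $Z$, with the standard logistic density $f_0$. Let $M=2^J$ with $J=\lceil\log_2(1/\sigma)\rceil$, which is of order $\log n$. Let $e$ be uniform on $[-1/(8M),1/(8M)]$.

Concatenate independent copies of the sequence in Lemma S2, going outward from $0$ in both directions, and interpolate linearly. Put
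$$
g(x)=x+S(Mx)/(2M),\qquad h=g^{-1}.
$$
The slopes of $g$ lie in $[1/2,3/2]$, so the model belongs to $\mathcal P$ for every $\beta$.

The density $q_S(y\mid x)$ of $g(x+e)$ is at most $8M$ and is supported within $3/(16M)$ of $g(x)$. Let $S'$ be an independent copy of $S$. If the supports for $S$ and $S'$ overlap at $x$, then $|S-S'|\le3$ at the integers adjacent to $Mx$. Since $1/f_0(y)\le4e^{|y|}$,
$$
O(S,S'):=\iint\phi(x)\frac{q_S(y\mid x)\,q_{S'}(y\mid x)}{f_0(y)}\,dy\,dx\le\sum_{j\in\mathbb Z}a_jN_j .
$$
Here $N_j$ counts the sites of the $j$th copy, other than its starting point, at which $|S-S'|\le3$. The weights $a_j=C\sup_{x\in[j,j+1]}\phi(x)e^{3|x|/2}$ are summable.

Let $\bar P_\beta$ be the law of the sample averaged over $S$. Apply Lemma S2 to one copy at a time, conditionally on $S'$ and on the copies nearer to the origin. This gives
$$
1+\chi^2(\bar P_\beta,P_0^{\otimes n})=E\{1+\varepsilon^2(O-1)\}^n\le Ee^{n\varepsilon^2O}\le\prod_j(1+Ca_j\vartheta_n)\le e^{C\vartheta_n}.
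$$
Thus $\bar P_\beta$ is within $C\sqrt{\vartheta_n}$ of $P_0^{\otimes n}$ in total variation, for every $\beta$. This proves the testing claim.

A unit vector is within distance one of at most four coordinate vectors. Averaging over the $d$ coordinate vectors as values of $\beta$ proves the estimation claim. □

### S5. The lower bound on the estimation error

Keep the majority of Section S4 and take no censoring. Let $e\sim N(0,\sigma^2)$, and let $\beta_0$ be the first coordinate vector. Since $2\le s\le\sqrt d$, the Gilbert–Varshamov argument gives a set $\Theta$ of $(s-1)$-sparse unit vectors orthogonal to $\beta_0$, with pairwise distances at least $1/2$ and $\log|\Theta|\ge cD$. Draw $\theta$ uniformly from $\Theta$ and put
$$
\beta=\sqrt{1-\delta^2}\,\beta_0+\delta\theta,\qquad \delta\le r_n .
$$
Note that $r_n\le n^{-\alpha}$ for large $n$. By Fano's inequality [Tsybakov (2009)], if the mutual information between $\theta$ and the data is at most $c'D$ for a small constant $c'$, then every estimator errs by at least $\delta/4$ with probability at least $3/4$.

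*The first two terms.* Let $h$ be the identity, and write $P_\beta$ for the law of one subject. Even with the label revealed,
$$
\mathrm{KL}(P_\beta,P_{\beta_0})\le\varepsilon\delta^2/\sigma^2 .
$$
Without the label, let $\phi_\sigma$ denote the error density. Bounding the divergence by $\chi^2$ gives
$$
\mathrm{KL}(P_\beta,P_{\beta_0})\le2\varepsilon^2E\int\frac{\{\phi_\sigma(y-\beta^\top Z)-\phi_\sigma(y-\beta_0^\top Z)\}^2}{f_0(y)}\,dy\le\frac{C\varepsilon^2\delta^2}{\sigma^3}.
$$
The last step writes the difference as an integral of $\phi_\sigma'$ and uses $\int\phi_\sigma'(y-x)^2e^{|y|}dy\le Ce^{|x|}/\sigma^3$. Fano's inequality therefore applies with $\delta=c\sigma\sqrt{D/k}$ and with $\delta=c\sqrt{nD\sigma^3}/k$.

*The last two terms.* Reveal the labels. The majority then carries no information and can be dropped. Let $L=\lceil\log n\rceil$. Take independent standard normal variables $\xi_0$ and $\xi_I$, where $I$ ranges over the dyadic intervals of $\mathbb R$ with lengths in $[\sigma,1]$. Let the hidden subjects have $Y_i=g(x_i)$, where $x_i=\beta^\top Z_i+e_i$ and
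$$
g(x)=x+L^{-2}\Big\{\xi_0+\sum_{I\subset[-L,L]}\xi_I\,|I\cap(-\infty,x]|\Big\}.
$$
There are $O(L)$ levels. With probability tending to one, all the variables in this sum are $O(\sqrt L)$ and $g(0)=o(1)$. On that event the slopes of $g$ lie in $[1/2,3/2]$, and the model with $h=g^{-1}$ belongs to $\mathcal P$. It therefore suffices to apply Fano's inequality under this prior.

Put $x_i^0=\sqrt{1-\delta^2}\,Z_{i1}$ and $R=8L(\sigma+\delta)\le1$. Sort the $x_i^0$ of the hidden subjects and cut the list at every gap longer than $R$. Call the pieces *clusters*.

In the middle half of each cut gap, of length $G$ say, choose a dyadic interval with length between $\min(G,1)/8$ and $1$. Call its variable *private*, and call $\xi_0$ private as well. Let $g^*$ be $g$ with the private variables set to zero.

Let $\mathcal G$ be the event that $|x_i^0|\le L/2$ and $|x_i-x_i^0|\le R/8$ for all hidden subjects, and that $g^*$ is $2$-Lipschitz. It does not involve the private variables, and its probability tends to one. We construct three sets of observations that together determine the data on $\mathcal G$.

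1. Reveal the covariates, the variables that are not private, and the errors $e_i$ of subjects who form a cluster by themselves. These are independent of $\theta$.

2. Reveal $x_i$ for subjects in larger clusters. Their expected number is at most $Ck^2R$. Each such $x_i-x_i^0$ is $\delta\theta^\top Z_i$ observed with independent $N(0,\sigma^2)$ noise, and $\theta^\top Z_i$ is independent of the clustering. By the Gaussian channel bound and Jensen's inequality, this adds information at most
$$
Ck^2R\log(1+\delta^2/\sigma^2)\le Ck^2L^2\delta^2/(\sigma+\delta).
$$
Here we used $\sigma\ge n^{-1/\alpha}$.

3. If the $j$th cluster is a singleton $\{i\}$, put $\zeta_j=\{g^*(x_i)-g^*(x_i^0+e_i)\}\mathbf 1_{\mathcal G}$, so that $|\zeta_j|\le2\delta|\theta^\top Z_i|$. Put $\zeta_j=0$ for other clusters and for $j=0$. Reveal
$$
\zeta_j-\zeta_{j-1}+\omega_j\xi_{(j)}\qquad(j\ge1).
$$
Here $\xi_{(1)}=\xi_0$ and $\omega_1=L^{-2}$. For $j\ge2$, $\xi_{(j)}$ is the private variable of the interval $I$ preceding cluster $j$, and $\omega_j=L^{-2}|I|$. This is again a Gaussian channel. It adds information at most
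$$
\frac12E\sum_j\frac{(\zeta_j-\zeta_{j-1})^2}{\omega_j^2}
\le CL^4\delta^2\,E\Big[1+\sum_{i\ne i'}\frac{\mathbf 1\{|x_i^0-x_{i'}^0|>R\}}{\min(|x_i^0-x_{i'}^0|,1)^2}\Big]
\le\frac{CL^4\delta^2k^2}R .
$$

On $\mathcal G$, no $x_i$ crosses a private interval as it moves from $x_i^0$. Hence $Y_i$, for $i$ in cluster $j$, is the sum of the first $j$ observations in item 3 and a quantity known from items 1 and 2. That quantity is $g^*(x_i^0+e_i)$ for a singleton and $g^*(x_i)$ otherwise.

So any estimator based on the data agrees, with probability tending to one, with an estimator based on items 1–3. These contain information at most
$$
Ck^2L^3\,\delta^2/(\sigma+\delta).
$$
This is at most $c'D$ for $\delta=cL^{-3}(\sqrt{D\sigma}/k+D/k^2)$ with $c$ small. Taking the largest of the three values of $\delta$ found in this section proves Theorem 1(c). Only the bound $\sqrt{nD\sigma^3}/k$ required the labels to be hidden. □
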